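# A Width Law for Gradient Computation in Large Batch Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression sends a small part of a gradient that was computed in full. Liu and Mozafari (2022) proposed to learn which blocks of the gradient matter and to compute only those, but their guarantee does not reduce the total number of block gradients. We determine how much this idea can save when every sample loss is $L$-smooth, the gradient noise is bounded by $\sigma$, and the initial gap is at most $\Delta$.

A compressor defines a norm, the largest slope along an update that it can send. Let $w$ be the Rademacher width of this norm. For every such norm and all small $\epsilon$, our method DiffSpar reaches gradient norm $\epsilon$ with $\tilde O(w^2\sigma L\Delta/\epsilon^3)$ block gradients. We prove a matching lower bound, up to logarithms, for all randomized algorithms. It requires small $\epsilon$, enough parameters, and a splitting property that sparse, layerwise and low-rank compressors have.

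In that regime, methods that compute all $D$ blocks need $\tilde\Omega(D\sigma L\Delta/\epsilon^3)$ block gradients. Keeping $s$ of $D$ layers gives $w^2=s$, so the best possible saving in computation equals the compression ratio, up to logarithms. For the Euclidean norm, no more than a polylogarithmic saving is possible.

## 1. Introduction

Large models are usually trained on many machines at once. To minimize $f(x)=\mathbb E F(x,\xi)$, each machine draws a batch of samples $\xi$, differentiates their losses, and shares the result. The vector $x$ is divided into $D$ blocks, such as layers or single coordinates. As the batch grows, messages keep their size but take more work to produce. It is then natural to ask whether the blocks that compression discards need to be computed at all.

**Existing Approaches.** Most compressors inspect the whole gradient. They then keep its large coordinates (Wangni et al., 2018; Stich et al., 2018), a low-rank approximation (Vogels et al., 2019), or a few atoms of a general decomposition (Wang et al., 2018).

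JointSpar (Liu & Mozafari, 2022) reverses this order. A bandit chooses about $s$ blocks, and only these are computed and sent. Its convergence bound depends on $s$ and the iteration count $T$ through the product $sT$, so cheaper iterations are offset by having more of them. Uniform probabilities give the same bound. This leaves open whether computation can really be saved, and whether learning the probabilities helps.

**Our Approach.** We measure stationarity through the compressor. If $\mathcal A$ is the set of normalized updates that it can send, we put $\|g\|=\max_{a\in\mathcal A}\langle a,g\rangle$. Then $\|\nabla f(x)\|\le\epsilon$ says that no compressed update has slope above $\epsilon$. For top-$s$ sparsification, $\|g\|$ is the length of the compressed gradient. Without compression it is the Euclidean norm.

Our method learns how much the *change* of each block gradient varies across samples. Smoothness bounds the sum of these variances, so estimating every block to a common accuracy has a leading cost independent of $D$. The width $w$ converts that accuracy into accuracy in $\|\cdot\|$. The harder part is to prove that $w$ is the right quantity for every algorithm. Table 1 gives the outcome for layer sparsification.

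*Table 1.* Cost of making the top-$s$ gradient shorter than $\epsilon$, with $Q=\sigma L\Delta/\epsilon^3$. The table uses Assumption 1, regime (4), and the layer sizes of Theorem 3(ii). A forward pass is a distinct pair of a point and a sample.

| Method | Block gradients | Forward passes |
|---|---|---|
| Best method that computes full gradients | $\tilde\Theta(DQ)$ | $\tilde\Theta(Q)$ |
| Best method with nonadaptive block choices | $\tilde\Theta(DQ)$ | $\tilde\Theta(Q)$ |
| DiffSpar | $\tilde O(sQ)$ | $\tilde O(Q)$ |
| Every method | $\tilde\Omega(sQ)$ | $\tilde\Omega(Q)$ |

Our contributions, all under Assumption 1, are as follows.

- For every compressor norm and block partition, DiffSpar uses $\tilde O(w^2Q)$ block gradients once $\epsilon$ is small (Theorem 1).
- For norms with enough room (Definition 1), every randomized algorithm needs $\tilde\Omega(w^2Q)$ queries in regime (4). This holds even with function values, directional derivatives and reuse of samples (Theorem 2).
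- In the same regime, full gradients cost a factor $\tilde\Omega(D/w^2)$ more. For layerwise norms and large layers, so does every nonadaptive choice of blocks (Theorem 3).

These are worst-case results about the number of block gradients. They do not model the work that backpropagation shares between layers, and we make no claim about wall-clock time.

## 2. Related Work

**Computation Efficiency.** Bandit methods for choosing coordinates were studied by Namkoong et al. (2017) and Salehi et al. (2018). Acharya et al. (2021) proved that adaptive coordinate sampling does not improve the minimax rate of Euclidean Lipschitz convex optimization. They also gave a structured mean estimation problem where it does help. Our separation concerns a whole nonconvex function class, with no sparsity assumption on gradients.

**Variance Reduction.** SPIDER (Fang et al., 2018) and SNVRG (Zhou et al., 2018) reach Euclidean stationarity with $\tilde O(Q+\sigma^2/\epsilon^2)$ full gradients. This is our baseline.

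Our algorithm combines known tools. Its binary recursion of gradient differences appears in Arora et al. (2023). Allocating samples by estimated variance goes back to stratified sampling (Neyman, 1934), and was studied for the uniform estimation of several means by Antos et al. (2010) and Carpentier et al. (2011). Squared widths also count the random measurements needed in linear inverse problems (Chandrasekaran et al., 2012).

**Lower Bounds.** The closest result is the $\Omega(Q)$ bound of Arjevani et al. (2023) for full gradients under mean-squared smoothness, which builds on Carmon et al. (2020). We borrow their chain of hidden directions, their radial squashing, and the idea of confining noise to the current link. Their noise consists of rare large values, which Assumption 1 excludes, so we need a different instance.

For zeroth-order optimization, Xia and Yuan (2026) and Zhang et al. (2026) proved that the costs of dimension and accuracy multiply. The former obtain $\Omega(D\epsilon^{-4})$ for smooth stochastic problems in dimension $D$. Our bound concerns the $\epsilon^{-3}$ rate and identifies what replaces the dimension for a general norm.

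## 3. Joint Sparsification for a General Compressor

Let $x=[x_1,\dots,x_D]$, with blocks of arbitrary finite sizes. We write $|\cdot|$ for the Euclidean norm and $\nabla_d$ for the gradient in block $d$.

**Assumption 1.** The objective $f(x)=\mathbb EF(x,\xi)$ satisfies:

1. $f(0)-\inf f\le\Delta$;
2. $\nabla F(\cdot,\xi)$ is $L$-Lipschitz for every $\xi$;
3. $|\nabla F(x,\xi)-\nabla f(x)|\le\sigma$ for all $x$ and $\xi$.

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent samples. A *query* names a point $x$, a block $d$ and an index $j$, and returns $\nabla_dF(x,\xi^{(j)})$. Indices may be reused. Throughout, $0<\epsilon\le\sigma$, the letters $c,C$ denote positive absolute constants, and tildes hide powers of

$$\iota=\ln\left(3+D\sigma/\epsilon+L\Delta/\epsilon^2\right).$$

A *compressor norm* is $\|g\|=\max_{a\in\mathcal A}\langle a,g\rangle$, where $\mathcal A$ is a compact, symmetric, spanning set with $\max_{a\in\mathcal A}|a|=1$. Thus $\|g\|\le|g|$. Its *width* is

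$$w=\max_{v_1,\dots,v_D}\ \mathbb E\Big\|\sum_{d=1}^D\zeta_dv_d\Big\|,\tag{1}$$

where $v_d$ is supported on block $d$, $|v_d|\le1$, and the $\zeta_d$ are independent uniform signs. Clearly $w\le\sqrt D$, and Khintchine's inequality gives $w\ge1/2$.

The norm is *layerwise* if $\|g\|=\mathcal N(|g_1|,\dots,|g_D|)$, where $\mathcal N$ is a norm between $\ell_\infty$ and $\ell_2$ that is monotone in the absolute values of its arguments. In that case $w=\mathcal N(1,\dots,1)$.

*Table 2.* Examples of compressor norms.

| $\Vert g\Vert$ | Blocks | $w^2$ |
|---|---|---|
| Euclidean norm | any | $D$ |
| Length of the $s$ largest blocks | any | $s$ |
| $\ell_p$ norm of the block lengths, $p\ge2$ | any | $D^{2/p}$ |
| Length of the best rank-$k$ approximation of an $a\times b$ matrix, $k\le\min\{a,b\}$ | entries | $\Theta(k(a+b))$ |

The last row holds because a random sign matrix has expected operator norm $O(\sqrt{a+b})$, while its squared singular values average $\max\{a,b\}$.

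The top-$s$ norm controls the Euclidean norm wherever unbiased sparsification has small variance. Indeed, if $0<p_d\le1$ and $\sum_dp_d\le s$, Cauchy–Schwarz gives $|g|^4\le\|g\|^2\sum_d|g_d|^2/p_d$. If sparsifying $g$ multiplies its second moment by at most $B$, it follows that $|g|\le\sqrt B\,\|g\|$.

### 3.1. Pilot Method for Distribution Learning

We first estimate the mean of a random vector $Z$ that can be read one block at a time. A short pilot decides how often each block is read.

**Algorithm 1.** $\mathrm{Mean}(Z,b,\theta)$, for $0<\theta\le b$

1. Set $\lambda=\ln(3Db/\theta)$, $n_0=\lceil16\lambda b/\theta\rceil$ and $\bar n=\lceil b^2/(w\theta)^2\rceil$.
2. If $\bar n\le n_0$, set every $n_d=\bar n$ and go to step 5.
3. For each $d$, let $\hat V_d$ be the average of $\frac12|Z_d-Z_d'|^2$ over $n_0$ independent pairs of copies.
4. Set $n_d=\min\{\bar n,\lceil4\lambda(\hat V_d/\theta^2+b/\theta)\rceil\}$.
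5. Return $\hat Z$, where $\hat Z_d$ averages block $d$ over $n_d$ fresh copies.

For a general norm, different blocks use independent copies. For a layerwise norm, all blocks share one list of copies in step 3 and another in step 5.

**Lemma 1.** *If $|Z-\mathbb EZ|\le b$ almost surely, then $\mathbb E\|\hat Z-\mathbb EZ\|\le5w\theta$. The expected number of blocks read is $O(\lambda(b^2/\theta^2+Db/\theta))$. For a layerwise norm, at most $3\bar n$ copies are used.*

All proofs are in the appendix.

### 3.2. Large Batch Optimizer

DiffSpar applies Algorithm 1 occasionally to a gradient, and otherwise to a gradient difference.

**Algorithm 2.** DiffSpar

1. Set $J=\lceil\log_2(\sigma/\epsilon)\rceil$, $T=\lceil4L\Delta/\epsilon^2\rceil$, $\theta=\epsilon/(40w(J+1))$ and $x^0=0$.
2. For $t=0,\dots,T-1$:
   - If $2^J$ divides $t$, set $g^t=\mathrm{Mean}(\nabla F(x^t,\xi),\sigma,\theta)$.
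   - Otherwise, let $2^l$ be the largest power of two dividing $t$, put $t'=t-2^l$, and set
   $$g^t=g^{t'}+\mathrm{Mean}\big(\nabla F(x^t,\xi)-\nabla F(x^{t'},\xi),\,2^l\epsilon,\,\theta\big).$$
   - Choose $a^t\in\arg\max_{a\in\mathcal A}\langle a,g^t\rangle$ and set $x^{t+1}=x^t-\frac{\epsilon}{2L}a^t$.
3. Return $\hat x$, chosen uniformly from $x^0,\dots,x^{T-1}$.

**Theorem 1.** *Under Assumption 1, for every compressor norm, DiffSpar achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Its expected number of queries is*

$$O\left(\iota^3\Big(\frac{L\Delta}{\epsilon^2}+\frac\sigma\epsilon\Big)\Big(\frac{w^2\sigma}{\epsilon}+Dw\Big)\right).\tag{2}$$

*For a layerwise norm, it uses $O(\iota^2(Q+\sigma^2/\epsilon^2))$ forward passes.*

When $\epsilon\le\min\{\sigma w/D,\ L\Delta/\sigma\}$, the bound (2) is $O(\iota^3w^2Q)$.

### 3.3. Implementation Details

Each model update is one element of $\mathcal A$, so it can be broadcast in compressed form. Machines send scalars during the pilot and sums of computed blocks afterwards.

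Suppose that $M$ machines can all sample the data distribution, and that we use independent copies for different blocks. Sort the reads of step 5 by block and cut the list into $M$ nearly equal parts. The reads are then balanced, and fewer than $D+M$ partial sums are sent per iteration. For $M\ge D/s$, this averages at most $s+1$ blocks per machine. This schedule gives up the sharing of forward passes.

## 4. Lower Bounds

### 4.1. Setup

An algorithm *solves* the problem with $N$ queries if, on every instance satisfying Assumption 1, it makes at most $N$ queries and returns $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$. It may be randomized and may query any point. By Markov's inequality, Theorem 1 with accuracy $\epsilon/6$ gives such an algorithm with budget (2).

As usual in nonconvex optimization, the lower bound needs enough dimensions.

**Definition 1.** A compressor norm has *room* $P$ if there is an orthonormal system with the following properties. It consists of vectors $v_d$ from distinct blocks and $P$ further vectors. The former satisfy $\mathbb E\|\sum_d\zeta_dv_d\|\ge w/3$. For $x$ in their span and $y$ in the span of the further vectors,

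$$\|x+y\|\ge\max\{\|x\|,|x|_\infty,|y|_\infty\},\tag{3}$$

where the maximum norms refer to this system.

Every norm in Table 2 has room.

- A layerwise norm has room equal to the number of parameters minus $D$. Take $v_d$ to be the first coordinate vector of block $d$.
- With scalar blocks, it has room $\lfloor D/2\rfloor$. Split the coordinates in half, and take the $v_d$ from the half with larger width.
- The rank-$k$ norm has room $a\lfloor b/2\rfloor$. Split the columns in the same way, and note that deleting columns increases no singular value.

Our bounds hold in the regime

$$\frac\sigma\epsilon\ge C\iota^3\frac Dw,\qquad C\iota\le\frac{L\Delta}{\sigma\epsilon}\le\frac{P}{C\iota},\tag{4}$$

for a large enough absolute constant $C$. For layerwise norms with $D,L,\Delta,\sigma$ fixed, this covers every small $\epsilon$, provided the layers are large enough.

### 4.2. Complexity Comparison

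**Theorem 2.** *Suppose the norm has room $P$ and (4) holds. Every algorithm that solves the problem needs at least $cw^2Q/\iota^{10}$ queries. This remains true if each query also returns $F(x,\xi^{(j)})$ and may ask for any directional derivative in place of a block.*

Together with Theorem 1, this determines the complexity under these hypotheses:

$$\tilde\Theta\left(w^2\,\frac{\sigma L\Delta}{\epsilon^3}\right).$$

The next theorem shows that a weaker norm gives no polynomial saving by itself. Call an algorithm *nonadaptive* if its sequence of queried blocks is drawn before any answer is seen. Its points and sample indices may still be adaptive.

**Theorem 3.** *Suppose the norm has room $P$ and (4) holds.*

*(i) Solving the problem takes at least $cQ/\iota^4$ queries, even if each returns the value and full gradient of a sample loss. Hence every algorithm needs this many forward passes, and one that computes full gradients needs $cDQ/\iota^4$ block gradients.*

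*(ii) Suppose also that the norm is layerwise and every block has dimension at least $C\iota L\Delta/(\sigma\epsilon)$. Then every nonadaptive algorithm with ordinary block queries needs at least $cDQ/\iota^4$ of them.*

### 4.3. The Hard Instance

The instance has about $L\Delta/(\sigma\epsilon)$ stages. In each, the algorithm must find a hidden Gaussian direction through noise. Finding it reveals a key, which switches on the next stage. A point can be stationary only if it contains all the keys.

All stages search the same subspace $E$. The following lemma chooses $E$ so that each search costs about $w^2\sigma^2/\epsilon^2$ queries. For a subspace $E$ with a norm $\|\cdot\|_E$, let $G_E$ be a standard Gaussian vector in $E$, and put

$$\|u\|_E^\circ=\max\{\langle u,z\rangle:z\in E,\ \|z\|_E\le1\},\qquad w^\circ(E)=\mathbb E\|G_E\|_E^\circ.$$

**Lemma 2.** *Let $\|\cdot\|\le|\cdot|$ be a norm on a space $X$ of dimension at most $D$, with $\omega=\mathbb E\|G_X\|\ge2$. Some nonzero subspace $E$, with the restricted norm, satisfies*

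$$\frac{\dim E}{w^\circ(E)}\ge\frac{c\,\omega}{\ln^2(2D)}.$$

## 5. Conclusion

For smooth sample losses with bounded noise, and in regime (4), joint sparsification can reduce the number of block gradients by the factor $\tilde\Theta(D/w^2)$ and no more. For top-$s$ compression this factor is the compression ratio. With large layers, reaching it requires an adaptive choice of blocks, the feature that JointSpar introduced for this purpose. We do not determine the complexity outside (4), where the term $Dw$ in (2) may dominate, or under moment assumptions alone.

## A. Proof of Lemma 1

Let $V_d=\mathbb E|Z_d-\mathbb EZ_d|^2$, so that $\sum_dV_d\le b^2$. Let $e_d=\hat Z_d-\mathbb EZ_d$, viewed as a vector supported on block $d$. Put $I=\{d:n_d<\bar n\}$.

Given the pilot, the blocks outside $I$ have total mean squared error at most $b^2/\bar n\le(w\theta)^2$. Since $\|\cdot\|\le|\cdot|$, they contribute at most $w\theta$. If step 2 skipped the pilot, there are no other blocks.

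Otherwise, the pilot terms for block $d$ lie in $[0,2b^2]$ and have mean $V_d$. When $V_d>b\theta$, the Chernoff bound gives

$$\mathbb P(\hat V_d<V_d/2)\le\exp\big(-n_0V_d/(16b^2)\big)\le e^{-\lambda}.$$

So $V_d\le2\hat V_d+b\theta$ except with probability $e^{-\lambda}$. On that event, $d\in I$ implies $n_d\ge2\lambda(V_d/\theta^2+b/\theta)$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). The average of $n$ independent centered vectors, each of length at most $b$ and second moment at most $V$, has length above $\theta$ with probability at most $2\exp(-n\theta^2/(2V+2b\theta/3))$. Hence $\mathbb P(d\in I,\ |e_d|>\theta)\le3e^{-\lambda}$. Since always $|e_d|\le b$,

$$\mathbb E\max_{d\in I}|e_d|\le\theta+3Dbe^{-\lambda}=2\theta.$$

For a general norm, the $e_d$ are independent and centered given the pilot. Symmetrization and (1) yield

$$\mathbb E\Big\|\sum_{d\in I}e_d\Big\|\le2\,\mathbb E\Big\|\sum_{d\in I}\zeta_de_d\Big\|\le2w\,\mathbb E\max_{d\in I}|e_d|\le4w\theta.$$

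For a layerwise norm, monotonicity gives $\|\sum_{d\in I}e_d\|\le w\max_{d\in I}|e_d|$ without independence. The total error is at most $5w\theta$ in both cases.

The expected number of reads is at most $2Dn_0+4\lambda(b^2/\theta^2+Db/\theta)+D$. Shared lists contain at most $3\bar n$ copies, because the pilot runs only if $n_0<\bar n$. ∎

## B. Proof of Theorem 1

Each step has length at most $\eta=\epsilon/(2L)$. A gradient difference over $2^l$ steps therefore has length at most $2^l\epsilon/2$, and lies within $2^l\epsilon$ of its mean. So Lemma 1 applies to every call, conditionally on the past.

Passing from $t$ to $t'$ clears the lowest nonzero binary digit of $t$. Thus $e^t=g^t-\nabla f(x^t)$ is a sum of the errors of at most $J+1$ calls, and

$$\mathbb E\|e^t\|\le5w\theta(J+1)=\epsilon/8.$$

The choice of $a^t$ gives $\langle a^t,\nabla f(x^t)\rangle\ge\|\nabla f(x^t)\|-2\|e^t\|$. By smoothness,

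$$f(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|e^t\|+L\eta^2/2.$$

Summing over $t$ gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta T}+\frac\epsilon4+\frac\epsilon4\le\epsilon.$$

To count queries, put $\tau=2^J$ and $W=\epsilon/\theta=O(w\iota)$. Every call has $\lambda=O(\iota)$, and each read takes at most two queries.

- There are at most $1+T/\tau$ gradient calls, each of expected cost $O(\iota(W^2\tau^2+DW\tau))$.
- For each $l<J$, there are at most $T/2^l$ difference calls, each of expected cost $O(\iota(W^24^l+DW2^l))$.

The total is $O(\iota(T+\tau)(W^2\tau+DW(J+1)))$, which is (2).

For a layerwise norm, these calls use $O(\iota^2\tau^2)$ and $O(\iota^24^l)$ forward passes respectively. The total is $O(\iota^2\tau(T+\tau))$. ∎

## C. Proof of Lemma 2

We use the following theorem (Figiel & Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). For every norm on a $k$-dimensional Euclidean space $U$, there is an invertible linear map $B$ with

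$$\mathbb E\|BG_U\|\cdot\mathbb E\|(B^*)^{-1}G_U\|_U^\circ\le Ck\ln(2k).$$

By polar decomposition, $B$ may be taken positive definite.

Suppose $k\ge2$. Let $U_-$ be spanned by eigenvectors for the $\lfloor k/2\rfloor$ smallest eigenvalues of $B$, and let $U_+$ be its orthogonal complement in $U$. Choose $t>0$ weakly between the two groups of eigenvalues.

By Jensen's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance. Also $\|u\|_{U_-}^\circ\le\|u\|_U^\circ$ on $U_-$. Therefore

$$\mathbb E\|G_{U_+}\|\le t^{-1}\mathbb E\|BG_U\|,\qquad w^\circ(U_-)\le t\,\mathbb E\|B^{-1}G_U\|_U^\circ.$$

Multiplying and using $k\le3\dim U_-$, we obtain

$$\mathbb E\|G_{U_+}\|\le C\ln(2D)\,\frac{\dim U_-}{w^\circ(U_-)}.\tag{5}$$

Start with $U=X$ and repeatedly replace $U$ by $U_-$ until a line remains. This decomposes $X$ orthogonally into that line and at most $\log_2D$ spaces $U_+$. By the triangle inequality, $\omega$ is at most the sum of their expected Gaussian norms. The line contributes at most $1\le\omega/2$. Hence some $U_+$ contributes at least $\omega/(2\log_2D)$, and (5) proves the lemma with $E=U_-$. ∎

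## D. Analysis of the Hard Instance

Fix $m=\lceil C_0\iota\rceil$, where $C_0$ is a large absolute constant. Theorems 2 and 3 both follow from the next lemma.

**Lemma 3.** *Let $E$ be a subspace of dimension $n\ge m$, with a norm satisfying $|x|/\kappa\le\|x\|_E\le|x|$. Let $Y\perp E$ have dimension at least $\sqrt m\,L\Delta/(\sigma\epsilon)$. Suppose that, in some orthonormal basis of $Y$,*

$$\|x+y\|\ge\max\{\|x\|_E,|y|_\infty\}\qquad(x\in E,\ y\in Y).$$

*Put $\gamma=2\sqrt{m/n}\;w^\circ(E)$, and assume*

$$\frac{L\Delta}{\sigma\epsilon}\ge C\sqrt m,\qquad\frac\sigma\epsilon\ge C\sqrt m\,\gamma(\gamma+\kappa).\tag{6}$$

*Let each query return a sample value and the image of the sample gradient under a chosen linear map, whose restriction to $E$ has rank at most $h$, where $h\ge1$. If an algorithm makes at most*

$$N\le\min\Big\{e^{2\iota},\ \frac{c\,nQ}{h\,m^{3/2}\gamma^2}\Big\}\tag{7}$$

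*queries, then its success probability is at most $0.6$ on some instance satisfying Assumption 1. This instance depends only on the components in $E\oplus Y$.*

Since $w^\circ(E)\ge\mathbb E|G_E|\ge\sqrt n/2$, we have $\gamma\ge\sqrt m$. We first construct an unscaled instance with $1\le K\le e^\iota$ stages and noise level $\nu\ge\gamma(\gamma+\kappa)$.

### D.1. Construction

The variables are $x\in E$ and $y_1,\dots,y_K\in\mathbb R^m$. The $y_i$ occupy disjoint sets of basis vectors of $Y$.

Draw directions $u_i\sim N(0,I_E/(2n))$ and keys $q_i$ uniformly from $\{\pm m^{-1/2}\}^m$, all independently. Call the draw *good* if

$$1/2\le|u_i|\le1\quad\text{and}\quad\|u_i\|_E^\circ\le\gamma\qquad\text{for all }i.$$

The Lipschitz constant of any norm is at most $\sqrt{\pi/2}$ times its Gaussian mean. Gaussian concentration therefore shows that the draw is good with probability at least $1-3Ke^{-cm}\ge0.95$.

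Fix the following smooth functions.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac1{20}]$ and $1$ on $[\frac1{10},\infty)$, and has $\psi'\le40$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac1{40}]$, is constant on $[1,\infty)$, and has $\Psi'\ge1$ on $[\frac1{20},\frac1{10}]$.
- $\phi(x)=\chi(|x|^2)\,x$, where $0\le\chi\le1$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$.
- $\rho(v)=v/\sqrt{1+|v|^2}$.

These maps and their first two derivatives are bounded independently of the dimension. For $r=\sqrt{1+|v|^2}$, the Jacobian $\rho'$ satisfies

$$|\rho'(v)u|\le\frac{|u|}r,\qquad\langle u,\rho'(v)u\rangle=\frac{|u|^2-\langle u,\rho(v)\rangle^2}{r}\ge0.\tag{8}$$

Define

$$p_i=\langle u_i,\rho(\gamma x)\rangle,\qquad z_i=\langle q_i,\rho(y_i)\rangle,\qquad a_i=1-\psi(z_i),$$

$$S_i=\sum_{l\le i}a_l^2,\qquad\pi_i=\psi(S_i)-\psi(S_{i-1}).$$

The weights $\pi_i$ are nonnegative and sum to at most one. They select the first stage whose key is missing.

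Let $\mathcal C=\{e\in E:\|e\|_E\le1/\gamma\}$, and put

$$H(v)=\max_{e\in\mathcal C}\Big\{\langle e,v\rangle-\frac{\gamma}{2\kappa}|e|^2\Big\}.$$

Then $H$ is convex and nonnegative, $H(0)=0$, and $\nabla H(v)$ is the Euclidean projection of $\kappa v/\gamma$ onto $\mathcal C$.

A sample is $\xi=(\xi_1,\dots,\xi_K)$, where the $\xi_i$ are independent $N(0,\nu^2I_E/n)$ vectors conditioned on $|\xi_i|\le2\nu$. With $A=400$ and an absolute constant $A'$ chosen in D.3, set

$$\begin{aligned}\tilde F(x,y,\xi)={}&\tfrac12|\gamma x|^2+H(\gamma x)+\sum_i\Big[\tfrac12|y_i|^2-A'\Psi(z_i)\Big]\\&-A\sum_i\pi_i\Big[\langle\gamma u_i+\xi_i,\phi(x)\rangle+\psi(p_i)(1+z_i)\Big].\end{aligned}\tag{9}$$

Its mean $\tilde f$ is obtained by setting $\xi=0$.

### D.2. Regularity

For constants $|\beta_i|\le1$, let $\Pi_\beta=\sum_i\beta_i\pi_i$. We claim that its gradient and Hessian are bounded independently of $K$.

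Its derivative with respect to $a_l^2$ is

$$\beta_l\psi'(S_l)+\sum_{i>l}\beta_i\big(\psi'(S_i)-\psi'(S_{i-1})\big).$$

Since $S_i$ is nondecreasing, this is bounded by the supremum of $\psi'$ plus its total variation. The second derivative with respect to $a_l^2$ and $a_{l'}^2$, for $l'\le l$, has the same form with $\psi''$. Both vanish unless $l$ belongs to $I=\{l:S_l<1\}$, and $\sum_{l\in I}a_l^2<1$.

The gradient in $a$ is therefore bounded. The Hessian in $a$ is a bounded diagonal matrix plus a matrix on $I\times I$ with entries $O(a_la_{l'})$, whose Frobenius norm is bounded. Each $a_l$ depends only on $y_l$ and has bounded derivatives. This proves the claim. It also shows that

$$|\partial\Pi_\beta/\partial z_l|\le C,\quad\text{and this derivative vanishes unless }z_l\in\big(\tfrac1{20},\tfrac1{10}\big).\tag{10}$$

Now suppose that functions $b_i$ have values, gradients and Hessians bounded by $B$. Then $\sum_i\pi_ib_i$ has gradient and Hessian bounded by $CB$. Indeed, apply the product rule along unit directions. Terms that differentiate $\pi_i$ are covered by the claim, with $B\beta_i$ equal to the value or a directional derivative of $b_i$. The other terms are covered by $\sum_i\pi_i\le1$.

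For a good draw, apply this to the last sum in (9) and to its noise part. The first two terms of (9) have smoothness at most $\gamma^2+\gamma\kappa\le\nu$. Moreover $\tilde f(0)=0$ and

$$\tilde f\ge\tfrac12|\gamma x|^2-A|\gamma x|-2A-A'K\sup\Psi.$$

Hence, for an absolute constant $C_2\ge1$,

$$\mathrm{Lip}(\nabla\tilde F)\le C_2\nu,\qquad|\nabla\tilde F-\nabla\tilde f|\le C_2\nu,\qquad\tilde f(0)-\inf\tilde f\le C_2K.\tag{11}$$

### D.3. Stationary Points Contain Every Key

Fix a good draw and suppose $\|\nabla\tilde f(x,y)\|\le m^{-1/2}$. We prove that $z_i>1/10$ for every $i$. The hypothesis on the norm gives $\|\nabla_x\tilde f\|_E\le1$ and $|\nabla_{y_i}\tilde f|\le1$.

*Step 1: a strong pull finds a key.* We show that

$$\alpha\ge A\ \text{ and }\ |y_i-\alpha\nabla z_i|\le1\quad\Longrightarrow\quad z_i>1/10.\tag{12}$$

Let $r=\sqrt{1+|y_i|^2}$. By (8), $r\le2+\alpha/r$, so $r\le2+\sqrt\alpha\le1.1\sqrt\alpha$. Taking the inner product with $q_i$ gives

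$$\alpha(1-z_i^2)\le r^2z_i+r.$$

If $-1/2\le z_i\le1/10$, the left side is at least $0.75\alpha$ and the right side is at most $0.18\alpha$. If $z_i<-1/2$, positivity of the right side forces $r<2$. The left side is then at least $\alpha/r^2\ge100$, while the right side is below $2$. Both cases are impossible.

*Step 2: $x$ is small.* Put $\bar x=\gamma x$ and $e=\nabla_x\tilde f/\gamma\in\mathcal C$. Then

$$e=\bar x+\nabla H(\bar x)-v,\qquad v=A\sum_i\pi_i\Big[\phi'(x)^\top u_i+\psi'(p_i)(1+z_i)\rho'(\bar x)u_i\Big].\tag{13}$$

We have $|v|\le C_1$ for an absolute constant that does not depend on $A'$.

The point $e'=\gamma e/\kappa$ satisfies $|e'|\le1$ and $\nabla H(e')=e$. Monotonicity of $\nabla H$ gives $\langle v-\bar x,\bar x-e'\rangle\ge0$. So $\bar x$ lies in the ball with diameter $[v,e']$, and

$$|\bar x|\le|v|+1.\tag{14}$$

Take $C_0$ large enough that $\gamma\ge C_1+1$. Then $\phi(x)=x$ and $\phi'(x)=I$. The brackets multiplying $\pi_i$ in $\tilde f$ are at most $C_1+3$ in absolute value.

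*Step 3: no key is partly present.* We have $\nabla_{y_i}\tilde f=y_i-\alpha_i\nabla z_i$, where

$$\alpha_i=A'\Psi'(z_i)+A\pi_i\psi(p_i)+\delta_i$$

and $\delta_i$ comes from differentiating the weights. By (10) and Step 2, $|\delta_i|$ is bounded independently of $A'$, and it vanishes unless $z_i\in(\frac1{20},\frac1{10})$.

Choose $A'$ so that $\alpha_i\ge A$ whenever $z_i\in[\frac1{20},\frac1{10}]$. By (12), no $z_i$ lies in this interval. Thus every $a_i\in\{0,1\}$ and every $\delta_i=0$.

*Step 4: no key is missing.* Otherwise, let $i$ be the first index with $a_i=1$. Then $\pi_i=1$ and all other weights vanish. Hence $v=Au_i+\beta\rho'(\bar x)u_i$ with $0\le\beta\le80A$.

Let $r=\sqrt{1+|\bar x|^2}$. By (8) and (14), $r\le2+A+\beta/r$, so $r\le2+A+\sqrt\beta\le581$. Since the draw is good, $|\langle u_i,e''\rangle|\le1$ for every $e''\in\mathcal C$. Both $e$ and $\nabla H(\bar x)$ lie in $\mathcal C$, so (13) and (8) give

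$$rp_i=\langle u_i,\bar x\rangle\ge A|u_i|^2-2\ge98.$$

Therefore $p_i>1/10$ and $\alpha_i\ge A$. Now (12) contradicts $a_i=1$.

### D.4. Each Stage Needs Many Queries

Treat the output as one more query. We may assume that only the first $N$ samples are used. Couple them with unconditioned Gaussian samples. The coupling fails with probability at most $NKe^{-n/2}\le1/40$. We analyze the unconditioned samples.

*An ideal run.* Define $\tilde F^{(i)}$ by replacing with zero $\psi(p_i)$ and all $\psi(z_l),\Psi(z_l)$ for $l\ge i$. Then $a_i=1$, so $\pi_l=0$ for $l>i$. Thus $\tilde F^{(i)}$ depends only on the data of earlier stages and on $\gamma u_i+\xi_i$. Put $\tilde F^{(K+1)}=\tilde F$.

The ideal run begins in stage $1$. On receiving a query, it increases the stage $i$ as long as $i\le K$ and $p_i>1/20$. It then answers using $\tilde F^{(i)}$.

This answer is the true one unless $z_l>1/40$ for some $l\ge i$. The ideal run, stopped when it leaves stage $l$, is independent of $q_l$. Since $|\rho|<1$, Hoeffding's inequality shows that such a query occurs with probability at most

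$$(N+1)Ke^{-m/3200}\le1/40.$$

If none occurs, the two runs agree. By D.3, success on a good draw then requires the ideal run to finish all $K$ stages.

*One stage.* Condition on everything except $u_i$ and the vectors $\xi_i^{(j)}$. The run up to the start of stage $i$ is then fixed. Consider its continuation with every answer taken from $\tilde F^{(i)}$.

Each answer is determined by at most $h+1$ linear measurements of one vector $u_i+\xi_i^{(j)}/\gamma$. One is taken along $\phi(x)$, and $h$ give the requested part of the gradient in $E$.

Orthogonalize the measurements made on each sample. Every new measurement then has the form $\langle b,u_i\rangle+\varsigma g$. Here $b$ is a unit vector determined by the past, $g$ is a fresh standard Gaussian, and $\varsigma^2=\nu^2/(n\gamma^2)$.

After $k$ measurements, the posterior of $u_i$ is Gaussian, with mean $\hat u_k$ and covariance $\Sigma_k\preceq I/(2n)$. The next measurement lowers the trace by

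$$\frac{|\Sigma_kb|^2}{\varsigma^2+\langle b,\Sigma_kb\rangle}\le\frac{\gamma^2}{4n\nu^2}.$$

Hence $\mathbb E|\hat u_k|^2=\mathbb E\,\mathrm{tr}(\Sigma_0-\Sigma_k)\le k\gamma^2/(4n\nu^2)$. Put

$$k_0=\frac{n\nu^2}{3200\gamma^2}.$$

The posterior means form a martingale. By Doob's inequality, $\max_{k\le k_0}|\hat u_k|\le1/40$ with probability at least $7/8$.

At a query chosen after $k$ measurements, $\langle u_i-\hat u_k,\rho(\gamma x)\rangle$ is conditionally a centered Gaussian of variance at most $1/(2n)$. It exceeds $1/40$ at some query with probability at most $(N+1)e^{-n/1600}\le1/8$.

Call a stage *short* if it ends after answering at most $k_0/(h+1)$ queries. The last two bounds show that each stage is short with probability at most $1/4$.

*All stages.* Suppose

$$N\le\frac{Kk_0}{2(h+1)}.\tag{15}$$

Finishing all stages then requires at least $K/2$ short ones. By Markov's inequality, this has probability at most $1/2$.

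So the probability of a good draw together with success is at most $0.55$. A draw is good with probability at least $0.95$. On some good draw, the success probability is therefore at most $0.55/0.95<0.6$.

### D.5. Scaling

Choose

$$\nu=\frac{\sigma}{C_2\sqrt m\,\epsilon},\qquad K=\Big\lfloor\frac{L\Delta}{C_2\sqrt m\,\sigma\epsilon}\Big\rfloor,\qquad F(\,\cdot\,,\xi)=\frac{\sigma\epsilon\sqrt m}{L}\,\tilde F\Big(\frac L\sigma\,\cdot\,,\xi\Big).$$

Let $F$ be constant in directions orthogonal to its variables. By (6), $K\ge1$ and $\nu\ge\gamma(\gamma+\kappa)$. Also $K\le e^\iota$ and $Km\le\dim Y$.

By (11), $F$ satisfies Assumption 1. The condition $\|\nabla f\|\le\epsilon$ becomes $\|\nabla\tilde f\|\le m^{-1/2}$. Finally, the right side of (15) is at least $cnQ/(hm^{3/2}\gamma^2)$, so (7) implies (15). This proves Lemma 3. ∎

## E. Proof of Theorem 3

All budgets considered here and in Appendix F are at most $DQ\le e^{2\iota}$, so only the second term in (7) matters.

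*(i)* Let $E$ be spanned by $m$ of the $P$ further vectors in Definition 1, and let $Y$ be spanned by the rest. Give $E$ the maximum norm. Then $n=m$, $\kappa=\sqrt m$, $w^\circ(E)\le m$ and $\gamma\le2m$.

Since $D/w\ge1$, conditions (3) and (4) imply the hypotheses of Lemma 3. A full gradient corresponds to $h=m$. So every algorithm with at most $cQ/\iota^4$ such queries succeeds with probability at most $0.6$ on some instance.

One full-gradient query answers all block queries at the same point and sample. This gives the statements about forward passes and block gradients.

*(ii)* Consider a nonadaptive algorithm with $N$ queries. Some block receives at most $N/D$ queries in expectation, whatever the instance. It receives more than $20N/D$ with probability at most $0.05$.

On this block the layerwise norm is Euclidean, and the block is large enough to contain the spaces $E$ and $Y$ needed in part (i). Place them there, so that queries to other blocks return zero. Stop the algorithm if it tries to query this block more than $20N/D$ times.

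If $20N/D\le cQ/\iota^4$, the stopped algorithm succeeds with probability at most $0.6$ on some such instance. The original algorithm then succeeds with probability at most $0.65<2/3$. ∎

## F. Proof of Theorem 2

Let $C_3$ be a large absolute constant. If $w<C_3\iota^3$, Theorem 3(i) already gives a lower bound of $cw^2Q/\iota^{10}$.

Assume $w\ge C_3\iota^3$. Let $X$ be the span of the $v_d$ in Definition 1, and let $Y$ be the span of the further vectors. Jensen's inequality gives $\mathbb E\|G_X\|\ge\sqrt{2/\pi}\,w/3\ge2$. By Lemma 2, there is a subspace $E\subseteq X$ of dimension $n$ with

$$n/w^\circ(E)\ge cw/\iota^2.$$

We check the hypotheses of Lemma 3 for the restricted norm.

- Since $w^\circ(E)\ge\sqrt n/2$, we have $n\ge cw^2/\iota^4\ge m$.
- By (3), the norm condition holds with $\kappa=\sqrt D$.
- We have $\gamma\le C\iota^{5/2}\sqrt n/w\le\sqrt D$. Hence $\sqrt m\,\gamma(\gamma+\kappa)\le C\iota^3D/w$.
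- Regime (4) now gives (6) and the required dimension of $Y$.

The $v_d$ lie in distinct blocks, so projection onto one block has rank at most one on $X$. A directional derivative also has rank at most one. Thus $h=1$, and Lemma 3 gives the lower bound

$$\frac{c\,nQ}{m^{3/2}\gamma^2}\ge\frac{c\,w^2Q}{\iota^{13/2}}\ge\frac{c\,w^2Q}{\iota^{10}}.\qquad∎$$
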